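# Matrix Neyman Allocation: The Query Complexity of Estimating Correlated Means

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a learner that must estimate the means of $K$ dependent arms. In each round it may query any subset of arms on one common sample, paying one unit per arm, as when several models are scored on the same test example. With single-arm queries, Neyman allocation is optimal and reaches total squared error $\varepsilon$ with about $(\sum_i\sigma_i)^2/\varepsilon$ queries. We show that with joint queries the optimal leading term is exactly $(\operatorname{tr}\Sigma^{1/2})^2/\varepsilon$, which can be $K$ times smaller. When the covariance $\Sigma$ is unknown and the kurtosis is bounded, we determine the minimax query complexity up to constant factors for every spectrum and every accuracy. The leading constant remains one. Our upper bounds come from an unbiased control variate estimator that reads $\operatorname{tr}H$ coordinates on average and has variance exactly $x^\top H^{-1}x$ at every vector $x$, for any chosen $H\succ0$. This estimator also gives guarantees for arbitrary bounded sequences.

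## 1 Introduction

Active mean estimation (Antos et al., 2010; Carpentier et al., 2011; Aznag et al., 2023) asks a learner to divide a budget of queries among $K$ arms so that all their means are estimated well. When each query comes from a separate sample and the loss is the total squared error, the answer goes back to Neyman (1934). Arm $i$ should be queried in proportion to its standard deviation $\sigma_i$, and error $\varepsilon$ then costs $(\sum_i\sigma_i)^2/\varepsilon$ queries, up to rounding.

Often several arms can be queried on the same sample. An evaluator can run several models on one prompt, a survey can put several questions to one respondent, and a simulator can run several systems with one seed. Each answer must still be paid for, but the answers are correlated. This leads to the question we settle:

***How many queries are needed to estimate the means of correlated arms, and which arms should be queried together?***

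Arms queried together can serve as control variates for one another. However, the mean of every control is unknown and must be learned from the same budget. Existing methods resolve this trade-off numerically, with one variable for each allowed subset of arms (Chipperfield and Steel, 2009; Schaden and Ullmann, 2020; Croci et al., 2023). With all $2^K-1$ subsets allowed, these programs are large and do not show how the cost depends on the covariance. To our knowledge, neither their value for this problem nor the price of learning the covariance was known.

We first construct an explicit design under which coordinate queries have the same cost and variance as Poisson importance sampling in any chosen orthonormal basis (Theorem 1). Let $\nu=\operatorname{tr}\Sigma^{1/2}$, and let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of $\Sigma$. For known $\Sigma$, the query complexity lies between $\max\{\nu^2/\varepsilon,K\}$ and $(\nu/\sqrt\varepsilon+\sqrt K)^2$ (Theorem 2). For unknown $\Sigma$ and bounded kurtosis, its minimax value is of order
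$$
\frac{\nu^2}{\varepsilon}+K\Big(1+\sum_{j}\frac{\lambda_j}{\lambda_j+\varepsilon}+\log\Big(1+\frac{\lambda_1}{\varepsilon}\Big)\Big),
$$
with no hidden logarithms and with constant one on the first term when it dominates (Theorems 3 and 4). Finally, we remove the distributional assumption and compete with every fixed unbiased linear sketch on an arbitrary bounded sequence (Theorem 5).

### 1.1 Related work

Three lines of work bear on our problem.

**Single-arm queries:** Antos et al. (2010), Carpentier et al. (2011) and Aznag et al. (2023) learn the best allocation for various norms of the error when the variances are unknown. Borsos et al. (2018) compete with the best importance sampling distribution on an arbitrary sequence. These benchmarks depend only on the diagonal of the covariance or second-moment matrix.

**Joint queries:** Our protocol is that of Saad et al. (2023), who study best-arm identification. For estimation, the closest results are the subset programs for split questionnaires (Chipperfield and Steel, 2009) and multifidelity simulation (Schaden and Ullmann, 2020; Croci et al., 2023). Cowen-Breen et al. (2026) show that such a program is minimax optimal for a linear functional of the mean when the covariance is known. These works allow unequal query costs, which we do not. Fisch et al. (2026) build control variates for model evaluation by matrix completion. For equal costs and the whole mean vector, we give a closed-form design and lower bounds against adaptive learners.

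**Random coordinate subsets:** We use an expectation formula for determinantal point processes that Mutný et al. (2020) proved to analyze block coordinate descent. Our contribution is a mixture of these processes for which the variance is also exact. In randomized $L_2$ approximation, point evaluations are known to achieve the same rates as general linear measurements (Krieg, 2019). Theorem 1 is a statement of this kind for unbiased estimation, with an exact constant.

## 2 Problem setting

Let $P$ be a distribution on $\mathbb R^K$ with mean $\mu$ and covariance $\Sigma$, and let $\sigma_i^2=\Sigma_{ii}$. In round $t$, the learner chooses a nonempty set $S_t\subseteq[K]$, using past observations and its own randomness. The environment then draws a fresh $X_t\sim P$ and reveals $(X_{t,i})_{i\in S_t}$. The learner eventually stops and outputs $\hat\mu$. Its *cost* is $\mathbb E\sum_t|S_t|$ and its *risk* is $\mathbb E\|\hat\mu-\mu\|^2$.

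For a class $\mathcal P$, the *query complexity* $N^\star(\mathcal P,\varepsilon)$ is the infimum of all $N$ such that some learner has cost at most $N$ and risk at most $\varepsilon$ on every $P\in\mathcal P$. Learners may be biased and nonlinear.

For $A\succeq0$ we write $\nu(A)=\operatorname{tr}A^{1/2}$. Since $(\Sigma^{1/2})_{ii}\le\sigma_i$,
$$
\operatorname{tr}\Sigma\le\nu(\Sigma)^2\le\Big(\sum_i\sigma_i\Big)^2\le K\operatorname{tr}\Sigma .
$$
The nuclear and Frobenius norms are denoted by $\|\cdot\|_*$ and $\|\cdot\|_F$.

## 3 Known covariance

We begin with known $\Sigma$, which isolates the choice of subsets. All omitted proofs are in the supplementary material.

### 3.1 Control variates

Let $M\succ0$ be a working covariance matrix. For nonempty $S\subseteq[K]$, let $R_S$ be the inverse of the principal submatrix $M_{SS}$, padded with zeros to size $K\times K$. For $i\in S$ and $U=S\setminus\{i\}$, block inversion gives
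$$
(R_Sy)_i=\frac{y_i-M_{iU}M_{UU}^{-1}y_U}{M_{ii}-M_{iU}M_{UU}^{-1}M_{Ui}} .
$$
The numerator is arm $i$ corrected by the other queried arms, with the optimal control variate coefficients (Nelson, 1990). The denominator is the variance that remains. Computing $R_Sy$ requires only $y_S$, and
$$
R_SMR_S=R_S,\qquad \operatorname{tr}(R_SM)=|S|. \tag{1}
$$

### 3.2 A design with exact variance

Fix any $H\succ0$ and take $M=H^2$. Give each nonempty set $S$ the rate
$$
w_S=\frac1\pi\int_0^\infty\frac{\det(M_{SS}/\tau)}{\det(I+M/\tau)}\,\frac{d\tau}{\sqrt\tau}. \tag{2}
$$

**Lemma 1.** *The rates are finite and satisfy $\sum_Sw_SR_S=H^{-1}$ and $\sum_Sw_S|S|=\operatorname{tr}H$.*

The *$H$-design* is a random list $S_1,\dots,S_J$ in which each set $S$ appears $\mathrm{Poisson}(w_S)$ times, independently over $S$.

**Theorem 1.** *Let $Y,Y_1,Y_2,\dots$ be i.i.d. vectors with finite second moment, independent of the $H$-design, and let $\hat Y=\sum_{j=1}^JHR_{S_j}Y_j$. Then*
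$$
\mathbb E\sum_j|S_j|=\operatorname{tr}H,\qquad \mathbb E\hat Y=\mathbb EY,\qquad \mathbb E\|\hat Y-\mathbb EY\|^2=\mathbb E\,[Y^\top H^{-1}Y].
$$

The proof combines Lemma 1 with the identity $\|HR_Sy\|^2=y^\top R_Sy$, which follows from (1).

The theorem assumes no relation between $H$ and the law of $Y$, so it covers an estimated $H$ and a deterministic $Y=x$. To interpret it, write $H=\sum_jh_ju_ju_j^\top$ with orthonormal $u_j$. Suppose each inner product $u_j^\top x$ could be bought at unit price. Buying it $\mathrm{Poisson}(h_j)$ times and reweighting would cost $\operatorname{tr}H$ and give variance $x^\top H^{-1}x$. The $H$-design achieves both values by reading coordinates only.

**Remark 1.** The design can be sampled without listing all subsets. By (2), $w_S=a_{|S|}\det M_{SS}$, where $a_1,\dots,a_K$ are one-dimensional integrals. Sets of size $k$ have total rate $a_ke_k$, where $e_k$ is the $k$-th elementary symmetric polynomial of the eigenvalues of $M$. Each such set follows a fixed-size determinantal process, which can be sampled in polynomial time (Kulesza and Taskar, 2012).

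### 3.3 Query complexity with known covariance

Let $\bar X$ be the average of $n$ *full rounds*, in which all arms are queried. Draw the $H$-design, query each listed set in a fresh round, and output
$$
\hat\mu=\bar X+\sum_{j=1}^JHR_{S_j}(X_j-\bar X). \tag{3}
$$
Applying Theorem 1 given $\bar X$ shows that $\hat\mu$ is unbiased, has cost $nK+\operatorname{tr}H$, and has risk
$$
(1+1/n)\operatorname{tr}(H^{-1}\Sigma). \tag{4}
$$
For a given trace, the best diagonal $H$ is Neyman's allocation, $H_{ii}\propto\sigma_i$. The best unrestricted choice is $H\propto\Sigma^{1/2}$.

**Theorem 2.** *Let $\Sigma\succ0$ and let $\mathcal P_\Sigma$ be the class of all distributions with covariance $\Sigma$. For every $\varepsilon>0$,*
$$
\max\Big\{\frac{\nu(\Sigma)^2}{\varepsilon},K\Big\}\le N^\star(\mathcal P_\Sigma,\varepsilon)\le\Big(\frac{\nu(\Sigma)}{\sqrt\varepsilon}+\sqrt K\Big)^2 .
$$
*The lower bound already holds for Gaussian distributions.*

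The lower bound uses the second identity in (1). Measured against $\Sigma$, every query contributes exactly one unit of Fisher information, whichever arms accompany it.

## 4 Estimated covariance

We now let $\Sigma$ be unknown. Estimating it to constant relative error in all directions takes at least $K$ full rounds, or $K^2$ queries. This can far exceed the budget in Theorem 2, so our allocation must work with a singular estimate.

### 4.1 A regularized allocation

For $A\succeq0$ and $m,b>0$, define
$$
H(A;m,b)=m\,\frac{A^{1/2}}{\nu(A)}+bI,
$$
where the first term is zero if $A=0$. Its trace is at most $m+bK$.

**Lemma 2.** *For every $\tau>0$,*
$$
H(A;m,b)^{-1}\preceq\frac{\nu(A)}{m}(A+\tau I)^{-1/2}+\frac\tau b(A+\tau I)^{-1}.
$$

The ridge $\tau$ appears only in the analysis. The learner neither chooses it nor pays for it.

We say that $P$ has *kurtosis at most $\kappa$* if $\mathbb E\langle v,X-\mu\rangle^4\le\kappa(v^\top\Sigma v)^2$ for all $v$. We take $\kappa\ge3$, which includes all Gaussians. In terms of the eigenvalues of $\Sigma$, let
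$$
d_\varepsilon=\sum_j\frac{\lambda_j}{\lambda_j+\varepsilon},\qquad D_\varepsilon=1+d_\varepsilon+\log(1+\lambda_1/\varepsilon).
$$

**Lemma 3.** *Let $Z_1,\dots,Z_n$ be i.i.d. with mean zero, covariance $\Sigma\ne0$ and kurtosis at most $\kappa$, and let $\hat\Sigma=\frac1n\sum_sZ_sZ_s^\top$. Let $\alpha,\delta\in(0,1)$. If $n\ge96\kappa\alpha^{-2}(d_\varepsilon+\log(1/\delta))$, then with probability at least $1-2\delta$,*
$$
\hat\Sigma+\varepsilon I\succeq(1-\alpha)(\Sigma+\varepsilon I).
$$

This is a ridge version of the lower-tail bound of Oliveira (2016), and we prove it by his PAC-Bayesian method.

### 4.2 Query complexity with unknown covariance

The following algorithm needs no knowledge of $\Sigma$, $\kappa$ or $\varepsilon$.

> **Algorithm MNA** (Matrix Neyman Allocation)
>
> 1. **Input:** budget $N$ and $\alpha\in(0,1/12]$. Set $n=\lfloor\alpha N/K\rfloor$.
> 2. Play $2n$ full rounds. Set $Z_s=(X_{2s}-X_{2s-1})/\sqrt2$ and $\hat\Sigma=\frac1n\sum_{s\le n}Z_sZ_s^\top$.
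> 3. Set $H=H(\hat\Sigma;(1-4\alpha)N,n)$.
> 4. Play $n$ more full rounds and let $\bar X$ be their average.
> 5. Query the $H$-design and output $\hat\mu$ from (3).

**Theorem 3.** *Suppose that $P$ has kurtosis at most $\kappa$ and*
$$
N\ge\max\Big\{\frac{\nu(\Sigma)^2}{(1-6\alpha)\varepsilon},\ \frac{200\,\kappa KD_\varepsilon}{\alpha^3}\Big\}.
$$
*Then MNA is unbiased, has cost at most $N$, and has risk at most $\varepsilon$.*

Every term in this budget is needed. Given $\lambda_1\ge\dots\ge\lambda_K\ge0$, let $\mathcal P_{\lambda,\kappa}$ contain all distributions with kurtosis at most $\kappa$ whose $j$-th covariance eigenvalue is at most $\lambda_j$ for every $j$. For this class, $\nu=\sum_j\sqrt{\lambda_j}$ and $D_\varepsilon$ are computed from $\lambda$.

**Theorem 4.** *There are universal constants $c,C>0$ such that, for all $K$, $\lambda$, $\kappa\ge3$ and $\varepsilon>0$,*
$$
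\max\Big\{\frac{\nu^2}{\varepsilon},\,cKD_\varepsilon\Big\}\le N^\star(\mathcal P_{\lambda,\kappa},\varepsilon)\le\frac{\nu^2}{\varepsilon}+C\Big(\frac{\nu^2}{\varepsilon}\Big)^{2/3}(\kappa KD_\varepsilon)^{1/3}+C\kappa KD_\varepsilon .
$$

For fixed $\kappa$, the complexity is therefore $\Theta(\nu^2/\varepsilon+KD_\varepsilon)$. It is $(1+o(1))\nu^2/\varepsilon$ whenever $KD_\varepsilon=o(\nu^2/\varepsilon)$, regardless of the condition number.

Relative to Theorem 2, the two new terms have different causes. The term $Kd_\varepsilon$ is the price of learning each arm's control variate coefficients, and it is necessary even for Gaussians. The logarithmic term is the price of finding a noisy arm that happens to look constant.

### 4.3 Arbitrary sequences

Since Theorem 1 holds for each fixed vector, it can be used without a distribution. Let $x_1,\dots,x_T$ be fixed in advance with $\|x_t\|\le1$, and let $\mathbf X$ be the matrix with these rows. The learner may read $k\in(0,K]$ entries of each row on average.

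Fix $\alpha\in(0,1/2)$, and set $p=\alpha k/K$ and $A_1=0$. In round $t$, the learner draws the design for $H_t=H(A_t;(1-2\alpha)k,p)$, reads the union of the listed sets, and forms $\hat x_t=\sum_jH_tR_{S_j}x_t$. It also draws an independent $\xi_t\sim\mathrm{Bernoulli}(p)$, reads the whole row if $\xi_t=1$, and sets $A_{t+1}=A_t+\xi_tx_tx_t^\top/p$.

**Theorem 5.** *Each round uses at most $k$ queries in expectation, each $\hat x_t$ is unbiased given the past, and*
$$
\sum_{t=1}^T\mathbb E\|\hat x_t-x_t\|^2\le\frac{\|\mathbf X\|_*^2}{(1-2\alpha)k}+\frac2{p^2}\log\det(I+p\,\mathbf X^\top\mathbf X).
$$
*Conversely, every random matrix $\Phi$ with $\mathbb E\Phi=I$ and $\mathbb E\operatorname{rank}\Phi\le k$ satisfies*
$$
\sum_{t=1}^T\mathbb E\|\Phi x_t-x_t\|^2\ge\frac{\|\mathbf X\|_*^2}{k}-\|\mathbf X\|_F^2 .
$$

The comparator $\Phi$ may use arbitrary linear measurements, and its law may be chosen in hindsight. For fixed $\alpha$, the log-determinant term grows only logarithmically in $T$. The remaining terms agree up to the factor $1-2\alpha$ when $k\ll\|\mathbf X\|_*^2/\|\mathbf X\|_F^2$. The importance sampling benchmark of Borsos et al. (2018) has the sum of the column norms in place of $\|\mathbf X\|_*$. It is never smaller than ours and can be $K$ times larger.

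## 5 Examples

**Two arms:** Take unit variances and correlation $\rho\in(-1,1)$. Then $\nu^2=2+2\sqrt{1-\rho^2}$, compared with Neyman's value of $4$. Positive and negative correlations help equally.

**Many arms:** Take unit variances, and let $u=\varepsilon/K\le1/2$ be the average squared error per arm. Single-arm queries then cost order $K/u$, whatever the correlations. Table 1 evaluates Theorems 2 and 4 for several spectra. For example, with bounded rank and $u=1/K$, the cost falls from order $K^2$ to order $K\log K$ without prior knowledge of the correlations.

| Spectrum | Known covariance | Unknown covariance |
|---|---|---|
| $r$ eigenvalues equal to $K/r$, the rest tending to $0$ | $r/u+K$ | $r/u+K\min\{r,1/u\}+K\log(1/u)$ |
| $\lambda_j\asymp Kj^{-\beta}$, $\beta>2$ | $1/u+K$ | $1/u+Ku^{-1/\beta}$ |
| $\lambda_j\asymp Kj^{-\beta}$, $1<\beta<2$ | $K^{2-\beta}/u+K$ | $K^{2-\beta}/u+Ku^{-1/\beta}$ |

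*Table 1: Order of the query complexity for fixed $\kappa$ and $\beta$. The last two rows assume $u\ge K^{-\beta}$.*

## 6 Conclusion

When correlated arms can be queried together, the sum of standard deviations in Neyman's formula is replaced by the trace of the square root of the covariance. An explicit control variate design attains this value, and the minimax cost with unknown covariance is larger by a term of order at most $KD_\varepsilon$, which cannot be removed. Our model charges every arm equally, counts queries in expectation, and places no cap on the size of a subset. The lower bound $Kd_\varepsilon$ also relies on each subset being chosen before any entry of that sample is seen. Relaxing these conditions and finding the sharp dependence on $\kappa$ are left for future work.

## References

- A. Antos, V. Grover, and C. Szepesvári. Active learning in heteroscedastic noise. *Theoretical Computer Science*, 2010.
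- A. Aznag, R. Cummings, and A. N. Elmachtoub. An active learning framework for multi-group mean estimation. In *Proc. NeurIPS*, 2023.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- Z. Borsos, A. Krause, and K. Y. Levy. Online variance reduction for stochastic optimization. In *Proc. COLT*, 2018.
- A. Carpentier, A. Lazaric, M. Ghavamzadeh, R. Munos, and P. Auer. Upper-confidence-bound algorithms for active learning in multi-armed bandits. In *Proc. ALT*, 2011.
- J. O. Chipperfield and D. G. Steel. Design and estimation for split questionnaire surveys. *Journal of Official Statistics*, 2009.
- C. Cowen-Breen, A. Agarwal, S. Bates, W. W. Cohen, J. Eisenstein, A. Globerson, and A. Fisch. Multiple-prediction-powered inference. arXiv:2603.27414, 2026.
- M. Croci, K. E. Willcox, and S. J. Wright. Multi-output multilevel best linear unbiased estimators via semidefinite programming. arXiv:2301.07831, 2023.
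- K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.
- J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- A. Fisch, D. Deutsch, J. Maynez, A. Agarwal, J. Berant, W. Cohen, A. Globerson, and J. Eisenstein. CollabEval: Statistically efficient collaborative model evaluation via matrix completion. arXiv:2607.05046, 2026.
- R. D. Gill and S. Massar. State estimation for large ensembles. *Physical Review A*, 2000.
- D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. *Constructive Approximation*, 2019.
- A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning*, 2012.
- M. Mutný, M. Dereziński, and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. In *Proc. AISTATS*, 2020.
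- B. L. Nelson. Control variate remedies. *Operations Research*, 1990.
- J. Neyman. On the two different aspects of the representative method. *Journal of the Royal Statistical Society*, 1934.
- R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 2016.
- E. M. Saad, G. Blanchard, and N. Verzelen. Covariance-adaptive best arm identification. In *Proc. NeurIPS*, 2023.
- D. Schaden and E. Ullmann. On multilevel best linear unbiased estimators. *SIAM/ASA Journal on Uncertainty Quantification*, 2020.

## A Supplementary material

### A.1 Known results

**Fact 1** (Mutný et al., 2020, Theorem 1). For $M\succ0$ and $\tau>0$, the numbers $\det(M_{SS}/\tau)/\det(I+M/\tau)$ form a probability distribution over $S\subseteq[K]$. Under this distribution, with $R_\emptyset=0$, we have $\mathbb ER_S=(M+\tau I)^{-1}$.

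**Fact 2** (see Bhatia, 1997). The maps $A\mapsto A^{-1}$ and $A\mapsto A^{-1/2}$ reverse the order $\preceq$ on positive definite matrices. The functions $\nu$ and $\log\det$ are concave, with gradients $\frac12A^{-1/2}$ and $A^{-1}$.

**Fact 3.** For $A\succeq0$, we have $\nu(A)^2=\inf_{H\succ0}\operatorname{tr}(H)\operatorname{tr}(H^{-1}A)$. In particular, $\nu^2$ is concave.

One direction is Cauchy–Schwarz for $\operatorname{tr}(H^{1/2}\cdot H^{-1/2}A^{1/2})$. The other follows by taking $H=A^{1/2}+tI$ with $t\downarrow0$.

**Fact 4** (PAC-Bayesian inequality; see Oliveira, 2016). Let $f(\theta)$ be a jointly measurable random function with $\mathbb Ee^{f(\theta)}\le1$ for every $\theta$, and let $\pi_0$ be a fixed distribution. With probability at least $1-\delta$, every distribution $\pi$ under which $f$ is integrable satisfies $\int f\,d\pi\le\mathrm{KL}(\pi\|\pi_0)+\log(1/\delta)$.

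**Fact 5** (Davidson and Szarek, 2001). A $K\times K$ matrix $G$ with independent standard Gaussian entries satisfies $\Pr(\|G\|_{\rm op}>2\sqrt K+t)\le e^{-t^2/2}$ for all $t\ge0$.

### A.2 Proofs for known covariance

**Proof of Lemma 1.** The ratio of determinants in (2) is at most one. Since $S$ is nonempty, it is also $O(1/\tau)$ as $\tau\to\infty$. Hence $w_S$ is finite. By Fact 1 and the identity $\int_0^\infty\tau^{-1/2}(s+\tau)^{-1}d\tau=\pi/\sqrt s$,
$$
\sum_Sw_SR_S=\frac1\pi\int_0^\infty(M+\tau I)^{-1}\frac{d\tau}{\sqrt\tau}=M^{-1/2}=H^{-1}.
$$
Multiplying by $M$, taking traces and using (1) gives $\sum_Sw_S|S|=\operatorname{tr}H$. ∎

**Proof of Theorem 1.** The cost follows from Lemma 1. A sum of $\mathrm{Poisson}(w)$ independent copies of a random vector $V$ has mean $w\,\mathbb EV$ and covariance $w\,\mathbb EVV^\top$. The estimator $\hat Y$ is a sum of independent variables of this form, one for each $S$, with $V=HR_SY$. Therefore $\mathbb E\hat Y=H\sum_Sw_SR_S\,\mathbb EY=\mathbb EY$. By (1) and $H^2=M$,
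$$
\mathbb E\|\hat Y-\mathbb EY\|^2=\sum_Sw_S\,\mathbb E[Y^\top R_SMR_SY]=\sum_Sw_S\,\mathbb E[Y^\top R_SY]=\mathbb E[Y^\top H^{-1}Y].\qquad∎
$$

**Proof of Theorem 2.** Write $\nu=\nu(\Sigma)$. For the upper bound, use (3) with $n=\lceil\nu/\sqrt{K\varepsilon}\rceil$ and $H=(1+1/n)(\nu/\varepsilon)\Sigma^{1/2}$. The risk (4) equals $\varepsilon$, and the cost is
$$
nK+(1+1/n)\nu^2/\varepsilon\le K+2\nu\sqrt{K/\varepsilon}+\nu^2/\varepsilon .
$$

The lower bound combines a diffuse Gaussian prior, as in Cowen-Breen et al. (2026), with a trace constraint on the information, as in Gill and Massar (2000). Consider a learner with cost at most $N<\infty$ and risk at most $\varepsilon$. It stops almost surely. Let $\mu\sim\mathcal N(0,\tau I)$ and $P=\mathcal N(\mu,\Sigma)$, and define $R_S$ with $M=\Sigma$.

The learner's choices depend on $\mu$ only through its observations. The likelihood of a complete transcript is therefore proportional to
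$$
\prod_t\exp\big(-\tfrac12(X_t-\mu)^\top R_{S_t}(X_t-\mu)\big).
$$
So the posterior is Gaussian with precision $\Omega=I/\tau+\sum_tR_{S_t}$. By (1), $\operatorname{tr}(\Omega\Sigma)=\operatorname{tr}\Sigma/\tau+\sum_t|S_t|$. Fact 3 with $H=\Omega^{-1}$ and Jensen's inequality give
$$
\varepsilon\ge\mathbb E\operatorname{tr}\Omega^{-1}\ge\mathbb E\frac{\nu^2}{\operatorname{tr}(\Omega\Sigma)}\ge\frac{\nu^2}{\operatorname{tr}\Sigma/\tau+N}.
$$
An arm that is never queried has posterior variance $\tau$. The expected number of such arms is thus at most $\varepsilon/\tau$, so $N\ge K-\varepsilon/\tau$. Letting $\tau\to\infty$ proves both lower bounds. ∎

### A.3 Proofs of the upper bound for estimated covariance

**Proof of Lemma 2.** If $A=0$, both sides equal $I/b$. Otherwise let $a=m/\nu(A)$. Both sides are functions of $A$, so it suffices to compare them at each eigenvalue $s\ge0$:
$$
\frac1{a\sqrt s+b}=\frac{s}{(s+\tau)(a\sqrt s+b)}+\frac{\tau}{(s+\tau)(a\sqrt s+b)}\le\frac1{a\sqrt{s+\tau}}+\frac{\tau}{b(s+\tau)}.\qquad∎
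$$

**Proof of Lemma 3.** Write $d=d_\varepsilon$ and $\eta=\alpha/4$, so that $n\ge6\kappa\eta^{-2}(d+\log(1/\delta))$. Let $W=(\Sigma+\varepsilon I)^{-1/2}Z$ and $B=\mathbb EWW^\top$. Then $B\preceq I$ and $\operatorname{tr}B=d$. Expanding $\|W\|^2$ in coordinates and applying Cauchy–Schwarz gives, for unit $v$,
$$
\mathbb E\|W\|^4\le\kappa d^2,\qquad \mathbb E\big[\langle v,W\rangle^2\|W\|^2\big]\le\kappa d .
$$

*Truncation.* Let $U=W\,\mathbf 1\{\|W\|^2\le\kappa d/\eta\}$, $B'=\mathbb EUU^\top$ and $\hat B'=\frac1n\sum_sU_sU_s^\top$. The second bound above implies $B-B'\preceq\eta I$. The variable $\|U\|^2/d$ lies in $[0,\kappa/\eta]$ and has second moment at most $\kappa$. By Bernstein's inequality,
$$
\operatorname{tr}(\hat B'-B')/d\le\eta \tag{5}
$$
except with probability at most $\exp(-3n\eta^2/(8\kappa))\le\delta$.

*Uniformity over directions.* Let $\gamma=\eta/(6\kappa)$ and
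$$
f(\theta)=\gamma n\,\theta^\top(B'-\hat B')\theta-\tfrac12n\gamma^2\kappa(\theta^\top B\theta)^2 .
$$
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $\mathbb E\langle\theta,U\rangle^4\le\kappa(\theta^\top B\theta)^2$, we have $\mathbb Ee^{f(\theta)}\le1$.

Apply Fact 4 with $\pi_0=\mathcal N(0,I/d)$ and $\pi=\mathcal N(v,I/d)$ for unit $v$. The divergence is $d/2$. Every real Gaussian variable $g$ satisfies $\mathbb Eg^4\le3(\mathbb Eg^2)^2$. Diagonalizing $B$ and using Minkowski's inequality therefore gives
$$
\int(\theta^\top B\theta)^2d\pi\le3(v^\top Bv+1)^2\le12 .
$$
Hence, with probability at least $1-\delta$, every unit $v$ satisfies
$$
v^\top(B'-\hat B')v+\frac{\operatorname{tr}(B'-\hat B')}{d}\le6\kappa\gamma+\frac{d/2+\log(1/\delta)}{\gamma n}\le2\eta .
$$
Together with (5), this yields
$$
\tfrac1n\textstyle\sum_sW_sW_s^\top\succeq\hat B'\succeq B'-3\eta I\succeq B-\alpha I .
$$
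Conjugating by $(\Sigma+\varepsilon I)^{1/2}$ gives $\hat\Sigma\succeq\Sigma-\alpha(\Sigma+\varepsilon I)$. ∎

**Proof of Theorem 3.** The cost is at most $3nK+(1-4\alpha)N+nK\le N$. Given $\hat\Sigma$, the output is unbiased and has risk (4). The case $\Sigma=0$ is immediate, so assume $\Sigma\ne0$ and write $\nu=\nu(\Sigma)$.

The vectors $Z_s$ have mean zero, covariance $\Sigma$, and kurtosis at most $(\kappa+3)/2\le\kappa$. Let $\delta=\varepsilon/(\varepsilon+\operatorname{tr}\Sigma)$. Since $\operatorname{tr}\Sigma\le d_\varepsilon(\lambda_1+\varepsilon)$, we have $1/\delta\le(1+d_\varepsilon)(1+\lambda_1/\varepsilon)$. Thus $d_\varepsilon+\log(1/\delta)\le2D_\varepsilon$. The assumption on $N$ gives $n\ge192\kappa D_\varepsilon/\alpha^2$, so the event of Lemma 3 has probability at least $1-2\delta$.

On this event, use Lemma 2 with $\tau=\varepsilon$, Fact 2, and $\operatorname{tr}(\Sigma(\Sigma+\varepsilon I)^{-1/2})\le\nu$ to get
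$$
\operatorname{tr}(H^{-1}\Sigma)\le\frac{\nu(\hat\Sigma)\,\nu}{(1-4\alpha)\sqrt{1-\alpha}\,N}+\frac{\varepsilon d_\varepsilon}{(1-\alpha)n}.
$$
Off this event, $H\succeq nI$ gives $\operatorname{tr}(H^{-1}\Sigma)\le\operatorname{tr}\Sigma/n$, which contributes at most $2\varepsilon/n$ to the expectation. By concavity, $\mathbb E\nu(\hat\Sigma)\le\nu$. The risk is therefore at most
$$
\Big(1+\frac1n\Big)\Big(\frac{\nu^2}{(1-5\alpha)N}+\frac{2D_\varepsilon\,\varepsilon}{n}\Big)\le\Big(1+\frac\alpha4\Big)\Big(1-\alpha+\frac\alpha4\Big)\varepsilon\le\varepsilon .
$$
Here we used $(1-6\alpha)/(1-5\alpha)\le1-\alpha$ and $n\ge8D_\varepsilon/\alpha$. ∎

### A.4 Proof of Theorem 4

**Upper bound.** If $\nu=0$, one full round suffices. Otherwise, note that $\nu$ and $D_\varepsilon$ are nondecreasing in each eigenvalue. Apply Theorem 3 with
$$
\alpha=\min\big\{1/12,\ (200\kappa KD_\varepsilon\,\varepsilon/\nu^2)^{1/3}\big\}.
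$$
If $\alpha<1/12$, the budget $(1+12\alpha)\nu^2/\varepsilon$ suffices. If $\alpha=1/12$, the budget $400\cdot12^3\kappa KD_\varepsilon$ suffices.

**Lower bound.** Fix a learner with cost at most $N<\infty$ and risk at most $\varepsilon$ on $\mathcal P_{\lambda,\kappa}$. Let $N_i$ be its number of queries to arm $i$.

*Step 1: $N\ge\nu^2/\varepsilon$ and $N\ge K$.* For the first bound, apply Theorem 2 to independent Gaussian arms with the positive variances among the $\lambda_j$, keeping the other arms identically zero. For the second, let $P$ be the point mass at $\mu\sim\mathcal N(0,\tau I)$. An unqueried arm has posterior variance $\tau$, so $N\ge K-\varepsilon/\tau$ for every $\tau$.

*Step 2: if $\lambda_1\ge16\varepsilon$, then $N\ge\frac K4\log_2\frac{\lambda_1}{8\varepsilon}$.* Let $P_0$ be the point mass at zero, and choose $i$ with $\mathbb E_0N_i\le N/K$. Let $P_i$ be uniform on $\{0,2\sqrt{\lambda_1}\,e_i\}$, where $e_i$ is the $i$-th coordinate vector. Both distributions belong to the class.

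Let $F$ be the event that $N_i\le4N/K$ and $|\hat\mu_i|\le\sqrt{\lambda_1}/2$. By Markov's inequality, $\Pr_0(F)\ge1-\frac14-4\varepsilon/\lambda_1\ge\frac12$. A transcript containing only zeros has likelihood ratio $2^{-N_i}$ under $P_i$ relative to $P_0$. Thus $\Pr_i(F)\ge\frac12\,2^{-4N/K}$. On $F$, the loss under $P_i$ is at least $\lambda_1/4$. Hence $\varepsilon\ge\frac{\lambda_1}{8}2^{-4N/K}$, as claimed.

*Step 3: $N\ge Kd_\varepsilon/150000$.* Let $\Lambda=\operatorname{diag}(\min\{\lambda_j,\varepsilon\})$ and $d=\operatorname{tr}\Lambda/\varepsilon$. Then $d_\varepsilon\le d\le\operatorname{rank}\Lambda$. Set $s=\lfloor32N/K\rfloor\ge32$ and $\rho^2=32\varepsilon/K$. Draw $\mu$ uniformly from $\{\pm\rho\}^K$ and, independently, a standard Gaussian $K\times K$ matrix $G$. Given these, let $P$ be the law of
$$
X=\mu+\frac{G\Lambda^{1/2}Z}{6\sqrt K},\qquad Z\sim\mathcal N(0,I_K).
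$$
By Fact 5, the event $E=\{\|G\|_{\rm op}\le6\sqrt K\}$ has probability at least $1-e^{-8}$. On $E$, the $j$-th covariance eigenvalue is at most $\Lambda_{jj}$, so $P$ belongs to the class. Summing the cost and risk guarantees over arms shows that some fixed arm $i$ satisfies both
$$
\mathbb E[N_i\mathbf 1_E]\le2N/K,\qquad\mathbb E[(\hat\mu_i-\mu_i)^2\mathbf 1_E]\le2\varepsilon/K .
$$

We turn the learner into a test for the sign of $\mu_i$. The tester receives $s$ pairs $(Z,X_i)$, which are i.i.d. given $\mu_i$ and the $i$-th row of $G$. It draws the other means and the other rows of $G$ itself. When the learner selects a set containing $i$, the tester answers using its next pair. In other rounds it answers using a fresh $Z$ of its own. This simulation is exact because each set is chosen before the sample is drawn.

If the learner stops with $N_i\le s$, the tester reports the sign of $\hat\mu_i$. In every other case it reports $+$. By Markov's inequality, its error probability is at most
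$$
e^{-8}+\frac{2N}{K(s+1)}+\frac{2\varepsilon}{K\rho^2}\le e^{-8}+\frac18<\frac14 .
$$
The two laws of the tester's input therefore have total variation distance above $1/2$. By Pinsker's inequality, their Kullback–Leibler divergence exceeds $1/2$.

Suppose that $d>s+1$. Let $\mathbf Z$ be the $s\times K$ matrix of latent vectors in the input, and let $Q=\mathbf Z\Lambda\mathbf Z^\top$, which is invertible almost surely. Given $\mathbf Z$ and $\mu_i$, integrating out the $i$-th row of $G$ shows that the $s$ values of arm $i$ have law $\mathcal N(\mu_i\mathbf 1,Q/(36K))$. The divergence thus equals
$$
72K\rho^2\,\mathbb E[\mathbf 1^\top Q^{-1}\mathbf 1]=2304\,\varepsilon\,\mathbb E[\mathbf 1^\top Q^{-1}\mathbf 1].
$$

The quantity $1/(Q^{-1})_{11}$ is the squared distance from the first row of $\mathbf Z\Lambda^{1/2}$ to the span of the other $s-1$ rows. Given those rows, it is distributed as $\sum_jb_jg_j^2$ with independent standard Gaussians $g_j$. Here the $b_j$ are the eigenvalues of $\Lambda$ compressed to the orthogonal complement of that span. They satisfy $0\le b_j\le\varepsilon$ and $\sum_jb_j\ge\varepsilon(d-s+1)$. Since $1+2xb_j\ge(1+2x\varepsilon)^{b_j/\varepsilon}$ for $x\ge0$,
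$$
\mathbb E(Q^{-1})_{11}=\mathbb E\int_0^\infty\prod_j(1+2xb_j)^{-1/2}dx\le\int_0^\infty(1+2x\varepsilon)^{-(d-s+1)/2}dx=\frac1{\varepsilon(d-s-1)} .
$$
The same bound holds for every diagonal entry. The off-diagonal entries are then integrable, and they have mean zero because the sign of any row of $\mathbf Z$ can be flipped.

It follows that $1/2<2304\,s/(d-s-1)$, so $d<4609s+1$. Whether or not $d>s+1$, we conclude that $d\le4610s\le150000\,N/K$.

Steps 1–3 together give $N\ge cKD_\varepsilon$. When $\lambda_1<16\varepsilon$, the logarithmic term is bounded and is covered by $N\ge K$. ∎

### A.5 Proof of Theorem 5

Let $m=(1-2\alpha)k$. A round uses at most $\operatorname{tr}H_t+pK\le m+2pK=k$ queries in expectation. By Theorem 1, given the past, $\hat x_t$ is unbiased with variance $x_t^\top H_t^{-1}x_t$. We sum these variances using the square-root potential of full-matrix AdaGrad (Duchi et al., 2011) and the usual log-determinant potential.

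Let $\nu_t=\nu(A_t)$, $B_t=A_t+I/p$ and $\Delta_t=B_{t+1}-B_t=\xi_tx_tx_t^\top/p$. Since $\xi_t$ is independent of $H_t$, we have $\mathbb E[x_t^\top H_t^{-1}x_t]=\mathbb E\operatorname{tr}(H_t^{-1}\Delta_t)$. Since $\|x_t\|\le1$, we also have $B_{t+1}\preceq A_t+2I/p$. Lemma 2 with $\tau=2/p$ and Fact 2 give
$$
\begin{aligned}
\operatorname{tr}(H_t^{-1}\Delta_t)&\le\frac{\nu_t}{m}\operatorname{tr}(B_{t+1}^{-1/2}\Delta_t)+\frac2{p^2}\operatorname{tr}(B_{t+1}^{-1}\Delta_t)\\
&\le\frac{2\nu_t}{m}\big(\nu(B_{t+1})-\nu(B_t)\big)+\frac2{p^2}\log\frac{\det B_{t+1}}{\det B_t}.
\end{aligned}
$$
The ordered eigenvalues of $A_t$ are nondecreasing in $t$, and $s\mapsto\sqrt s-\sqrt{s+1/p}$ is increasing. Hence $\nu(B_{t+1})-\nu(B_t)\le\nu_{t+1}-\nu_t$. Moreover, $2\nu_t(\nu_{t+1}-\nu_t)\le\nu_{t+1}^2-\nu_t^2$. Summing over $t$,
$$
\sum_t\operatorname{tr}(H_t^{-1}\Delta_t)\le\frac{\nu(A_{T+1})^2}{m}+\frac2{p^2}\log\det(I+pA_{T+1}).
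$$
The right side is concave in $A_{T+1}$ by Facts 2 and 3. Since $\mathbb EA_{T+1}=\mathbf X^\top\mathbf X$ and $\nu(\mathbf X^\top\mathbf X)=\|\mathbf X\|_*$, Jensen's inequality proves the upper bound.

For the converse, let $F=(\mathbf X^\top\mathbf X)^{1/2}$. By Cauchy–Schwarz,
$$
\|\mathbf X\|_*=\mathbb E\operatorname{tr}(\Phi F)\le\mathbb E\big[\sqrt{\operatorname{rank}\Phi}\,\|\Phi F\|_F\big]\le\Big(k\sum_t\mathbb E\|\Phi x_t\|^2\Big)^{1/2}.
$$
Unbiasedness gives $\mathbb E\|\Phi x_t\|^2=\|x_t\|^2+\mathbb E\|\Phi x_t-x_t\|^2$, and the claim follows. ∎
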